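\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\cH{{\mathcal H}}
\def\cI{{\mathcal I}}
\def\cO{{\mathcal O}}
\def\cP{{\mathcal P}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\idty}{\operatorname{Id}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notations}[definition]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumptions}

\begin{document}
\title{On the sharp threshold for constant-input synthesis in recurrent networks with Lipschitz coupling}
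\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to steer a recurrent network $\dot x=-Dx+g(x)+Bu$ with a constant input in time $T$. Here $D$ is nonnegative and diagonal, and $g$ is $L$-Lipschitz in the Euclidean norm. Tamekue, Chen, and Ching gave an approximate synthesis for small $T$. We give an exact one, with no smoothness or spectral assumption, when $L<\frac{\sqrt3}{2}(\lambda_{\min}(D)^2+4\pi^2/T^2)^{1/2}$. Each target then prescribes exactly one value for $Bu$, an explicit iteration converges to it geometrically, and the reachable set is a bi-Lipschitz image of the range of $B$. For uniform decay $D=\alpha\idty$, we identify the exact limit of such a synthesis in the class of all Lipschitz couplings. It is the infimum $L_*$ of the Lipschitz constants of complex functions $\varphi$ with $\int_0^Te^{\alpha t+\varphi(t)}dt=0$. Below $L_*$, the required value of $Bu$ is unique and can be approximated with a number of evaluations of $g$ that does not depend on the dimension. Above $L_*$, uniqueness can fail, and every algorithm that reads $g$ through its values and derivatives needs exponentially many queries in the worst case, even for smooth, fully actuated, controllable systems. Within the subclass of Hopfield networks, we show that $\sqrt3/2$ cannot be raised to $0.92$ and that contraction does not ensure uniqueness.
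\end{abstract}

\begin{IEEEkeywords}
Control Synthesis, Constant Inputs, Recurrent Neural Networks, Boundary Value Problems, Query Complexity.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{ranscranial} direct current stimulation holds a weak current fixed for a whole session. In a network model of the brain, designing such a session means finding a constant input that carries one activity pattern to another in a given time. We consider models of the form
\begin{equation}\label{eq:sys}
\dot x=N(x)+Bu,\qquad N(x)=-Dx+g(x),
\end{equation}
with $x(0)=x^0\in\R^d$ and a constant control $u\in\R^k$. The leading example is the Hopfield network \cite{hopfield}, in which $g(x)=Wf(x)$ and $f$ acts coordinatewise. Whole-brain models fitted to imaging data have this form \cite{mindy}.

Tamekue, Chen, and Ching \cite{TCC} studied this problem for Hopfield networks and, in their Section~IV, for all $C^2$ drifts with bounded first and second derivatives. Let $\phi_t$ be the flow of $N$, put $U=DN(\phi_T(x^0))$, and suppose that $e^{TU}-\idty$ is invertible. Their main result \cite[Theorem~III.10]{TCC} states that an input satisfying
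\begin{equation}\label{eq:old}
Bu=(e^{TU}-\idty)^{-1}U\,(x^1-\phi_T(x^0))
\end{equation}
reaches $x^1$ up to an error $\cO(T^2)$ as $T\to0$. Their exact condition \cite[Theorem~III.7]{TCC} is implicit in $u$. These results do not say for which horizons a target determines its input, or for which horizons that input can be computed.

Some sufficient conditions are known. For neural fields with decay rate $\alpha$ and coupling gain $L$, Tamekue and Ching \cite[Theorem~2.4]{TCfield} construct an exact constant input by a contraction argument. It applies for all $T$ if $L<\alpha/2$. It also applies on short horizons if $L\ge\alpha$, up to $LT\approx1.26$ in the limit of weak decay. For $D=0$, the problem falls under the older numerical-analytic method of Samoilenko \cite{sam}. The best general convergence condition for that method that we know of is $LT<3.416\ldots$; see \cite{ronto}. The Gramian syntheses of \cite{TCaffine,TYC} are exact under their hypotheses, but they produce time-varying inputs.

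This paper makes two contributions. Let $L$ be a Euclidean Lipschitz constant of $g$. First, we obtain an exact synthesis for every $B$ as soon as
\begin{equation}\label{eq:simple}
L<\frac{\sqrt3}{2}\sqrt{\lambda_{\min}(D)^2+\frac{4\pi^2}{T^2}}.
\end{equation}
In the Euclidean setting, this raises $3.416$ to $\sqrt3\pi\approx5.44$, and the all-time ratio $1/2$ to $\sqrt3/2$. The $n$th explicit approximation of the input has endpoint error $\cO(T^{n+2})$ for fixed initial and target states.

Second, for $D=\alpha\idty$ and general Lipschitz $g$, we find the gain $L_*(\alpha,T)$ at which synthesis breaks down. Below $L_*$, the same iteration converges at a cost, in evaluations of $g$, that is independent of $d$. Above $L_*$, the input need not be unique, and no method using a subexponential number of values and derivatives of $g$ can guarantee a certain fixed accuracy. The threshold lies strictly below the first resonance of linear systems. For $\alpha>0$ and long horizons, it lies inside the contracting regime $L<\alpha$.

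Section~\ref{s:rep} rewrites the steering problem as a fixed-point equation and states the weighted inequality behind \eqref{eq:simple}. Section~\ref{s:main} contains the synthesis, the threshold, and the description of reachable sets. Section~\ref{s:comments} discusses their scope and the origin of the methods. Section~\ref{s:ex} gives Hopfield counterexamples, and Section~\ref{s:concl} lists open questions. The longer proofs are in the appendices.

\begin{notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\Lip$ for the best Lipschitz constant, $B^\dagger$ for the pseudo-inverse, and $s^+=\max(s,0)$. We identify $\C^n$ with $\R^{2n}$. The horizon $T>0$ is fixed, $\omega=2\pi/T$, and $\sigma_\alpha(t)=\int_0^te^{-\alpha s}ds$. For functions on $(0,T)$,
\[
\|z\|_2^2=\frac1T\int_0^T|z|^2dt,\qquad
\|z\|_*^2=\frac1T\int_0^T\frac{|z(t)|^2\,dt}{\sin^2(\pi t/T)},
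\]
and $\cH$ is the Hilbert space defined by $\|\cdot\|_*$. Note that $\|z\|_2\le\|z\|_*$. A map is called \emph{regular} if it is $C^\infty$ and it and each of its derivatives are bounded.
\end{notations}

\section{Representation of steering trajectories}\label{s:rep}

\begin{assumption}
Throughout, $D=\diag(\alpha_1,\dots,\alpha_d)$ with $\alpha_i\ge0$, $B$ is any real $d\times k$ matrix, and $g:\R^d\to\R^d$ is $L$-Lipschitz. A \emph{Hopfield network} has $g(x)=W(f_1(x_1),\dots,f_d(x_d))^\top$ with $1$-Lipschitz activations $f_i$, so that one can take $L=\|W\|$.
\end{assumption}

Given $x^0$, the \emph{endpoint map} $E:\R^d\to\R^d$ sends $v$ to the value at time $T$ of the solution of $\dot x=N(x)+v$, $x(0)=x^0$. By Gronwall's lemma, $\Lip(E)\le Te^{LT}$. A control $u$ reaches $x^1$ exactly when $E(Bu)=x^1$.

Let $S(t)=\diag(\sigma_{\alpha_i}(t))$. For integrable $w$, set
\begin{align*}
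\cI w&=S(T)^{-1}\int_0^Te^{-(T-s)D}w(s)\,ds,\\
(Kw)(t)&=\int_0^te^{-(t-s)D}w(s)\,ds-S(t)\,\cI w.
\end{align*}
By variation of constants, $(z,c)=(Kw,-\cI w)$ is the only pair with $c$ constant such that
\begin{equation}\label{eq:green}
\dot z+Dz=w+c,\qquad z(0)=z(T)=0.
\end{equation}
In particular, $K$ vanishes on constants. When $g=0$, the trajectory and the input that join $x^0$ to $x^1$ are
\begin{align*}
\bar x(t)&=x^0+S(t)S(T)^{-1}(x^1-x^0),\\
\bar v&=Dx^0+S(T)^{-1}(x^1-x^0).
\end{align*}
Applying \eqref{eq:green} to $x-\bar x$ gives the following representation.

\begin{lemma}\label{lem:rep}
A pair $(x,v)$ satisfies $\dot x=N(x)+v$, $x(0)=x^0$, and $x(T)=x^1$ if and only if
\[
x=\bar x+Kg(x),\qquad v=\bar v-\cI g(x).
\]
\end{lemma}

This suggests starting from $y_0=\bar x$ and computing
\begin{equation}\label{eq:iter}
v_n=\bar v-\cI g(y_n),\qquad y_{n+1}=\bar x+Kg(y_n).
\end{equation}
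Each step is a quadrature and uses no derivative of $g$. For $D=0$, this is Samoilenko's scheme \cite{sam,ronto}. Our explicit convergence condition comes from the next estimate, which is proved in Appendix~\ref{a:weight}.

\begin{theorem}\label{thm:weight}
Let $\Omega=(D^2+\omega^2\idty)^{1/2}$. Then
\begin{align}
\|Kw\|_*&\le\tfrac{2}{\sqrt3}\,\|\Omega^{-1}w\|_*&&\text{for all }w\in\cH,\label{eq:weight}\\
\|Kw\|_*&\le T\,\|w\|_2&&\text{for all }w\in L^2.\label{eq:hardy}
\end{align}
\end{theorem}

\section{Controllability of the networks with constant inputs}\label{s:main}

\subsection{The case of linear coupling}\label{ss:lin}

Let $D=\alpha\idty$ and $g(x)=Wx$. The affine map $E$ is bijective unless $W-\alpha\idty$ has an eigenvalue $ij\omega$ with $j$ a nonzero integer; compare \cite[Proposition~III.2]{TCC}. The smallest norm of $W$ at which this happens is $\sqrt{\alpha^2+\omega^2}$.

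In a nonlinear network, the difference of two trajectories feels a gain that varies in time. We are thus led to the scalar complex equation
\begin{equation}\label{eq:scalar}
\dot\zeta=(a(t)-\alpha)\zeta+1,\qquad\zeta(0)=0,
\end{equation}
with $a\in L^\infty((0,T);\C)$. Its terminal value is
\[
Z(a)=\int_0^T\exp\Big(\int_t^T(a(s)-\alpha)\,ds\Big)dt.
\]

\begin{definition}[Critical gain]
For $\alpha\ge0$ and $T>0$,
\begin{align*}
L_*(\alpha,T)&=\inf\{\|a\|_\infty:\ Z(a)=0\}\\
&=\inf\Big\{\Lip(\varphi):\ \int_0^Te^{\alpha t+\varphi(t)}dt=0\Big\},
\end{align*}
where $\varphi:[0,T]\to\C$. The two forms are related by $\dot\varphi=-a$.
\end{definition}

\subsection{The case of nonlinear coupling}

\subsubsection{Exact synthesis under an explicit condition}
The first theorem allows arbitrary decay rates.

\begin{theorem}\label{thm:explicit}
Assume that
\begin{equation}\label{eq:q}
q:=\tfrac{2}{\sqrt3}\Lip(\Omega^{-1}g)<1.
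\end{equation}
Then, for every $x^0$, the map $E$ is a bi-Lipschitz bijection of $\R^d$. For every $x^1$, the sequence $v_n$ in \eqref{eq:iter} converges to $v_*=E^{-1}(x^1)$. Hence the solution of \eqref{eq:sys} satisfies $x(T)=x^1$ if and only if $Bu=v_*$. Moreover, for all $n\ge0$,
\begin{equation}\label{eq:err}
|E(v_n)-x^1|\le(LT)^2e^{(L-\lambda_{\min}(D))^+T}q^n|x^1-x^0|.
\end{equation}
\end{theorem}

Condition \eqref{eq:q} follows from \eqref{eq:simple}. For a Hopfield network, it also follows from $\|\Omega^{-1}W\|<\sqrt3/2$. Since $q\le LT/(\sqrt3\pi)$, the error \eqref{eq:err} is $\cO(T^{n+2})$ as $T\to0$.

\begin{proof}
By \eqref{eq:hardy}, $Kg(\bar x)\in\cH$. By \eqref{eq:weight}, the map $z\mapsto Kg(\bar x+z)$ is therefore a contraction of $\cH$ with ratio $q$. Any steering trajectory $x$ is $C^1$, so $x-\bar x\in\cH$. Lemma~\ref{lem:rep} now gives exactly one steering pair $(x,v_*)$. It also gives $\|y_n-x\|_*\to0$, and hence $v_n\to v_*$.

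Let $z,z'$ be the fixed points for two targets at distance $\delta$. The corresponding reference paths satisfy $|\bar x-\bar x'|\le\delta$. Inserting $g(\bar x'+z)$ between $g(\bar x+z)$ and $g(\bar x'+z')$, we get
\[
\|z-z'\|_*\le LT\delta+q\|z-z'\|_*.
\]
The formula $v_*=\bar v-\cI g(\bar x+z)$ then shows that $E^{-1}$ is Lipschitz.

Since $y_1-y_0=K(g(\bar x)-g(x^0))$, estimate \eqref{eq:hardy} and the contraction property give
\begin{equation}\label{eq:incr}
\|y_{n+1}-y_n\|_*\le q^nLT|x^1-x^0|.
\end{equation}
Let $\tilde x$ be the trajectory driven by $v_n$, and put $e=\tilde x-y_{n+1}$. Then $e(0)=0$, $e(T)=E(v_n)-x^1$, and $\dot e=-De+g(\tilde x)-g(y_n)$. Thus, almost everywhere,
\[
\tfrac{d}{dt}|e|\le(L-\lambda_{\min}(D))|e|+L|y_{n+1}-y_n|.
\]
Gronwall's lemma and \eqref{eq:incr} yield \eqref{eq:err}.
\end{proof}

\subsubsection{The sharp threshold}
Now let $D=\alpha\idty$ and write $L_*=L_*(\alpha,T)$. The next two theorems are the main result of the paper. Their proofs are in Appendix~\ref{a:thr}.

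\begin{theorem}[Below the threshold]\label{thm:below}
Let $D=\alpha\idty$, $L<L_*$, and $\theta\in(L/L_*,1)$. There is a constant $C=C(\alpha,T,L,\theta)$ such that the following hold for every $d$, every $L$-Lipschitz $g$, and all $x^0,x^1$.
\begin{enumerate}
\item[(i)] $E$ is a bijection of $\R^d$ and $\Lip(E^{-1})\le C$.
\item[(ii)] With $v_*=E^{-1}(x^1)$, the iteration \eqref{eq:iter} satisfies
\[
|v_n-v_*|+|E(v_n)-x^1|\le C\theta^n|x^1-x^0|.
\]
\item[(iii)] For $\varepsilon\in(0,1/2)$, a sampled form of \eqref{eq:iter} returns $v$ with $|E(v)-x^1|\le\varepsilon|x^1-x^0|$ after at most $C\varepsilon^{-1}\log(1/\varepsilon)$ evaluations of $g$.
\end{enumerate}
\end{theorem}

For the converse, consider algorithms that know $\alpha,T,L,d,x^0,x^1$ and learn about $g$ through \emph{queries}. A query names a point and returns the value and all derivatives of $g$ there. The algorithm may be adaptive and randomized, and its other computations are free.

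\begin{theorem}[Above the threshold]\label{thm:above}
Let $D=\alpha\idty$, $L>L_*$, $B=\idty$, and $x^0=0$.
\begin{enumerate}
\item[(i)] For every $d\ge3$, there are a regular $L$-Lipschitz $g$ and a target that is reached by infinitely many constant inputs.
\item[(ii)] There are $c,\varepsilon_0,d_0>0$, depending only on $\alpha,T,L$, with the following property. For each $d\ge d_0$, there are a target $x^1\ne0$ and a finite family of regular $L$-Lipschitz couplings whose endpoint maps are all onto. For any algorithm that makes at most $e^{cd}$ queries, there is a member of the family on which its output $u$ satisfies
\[
|E(u)-x^1|\ge\varepsilon_0|x^1-x^0|
\]
with probability at least $1/2$.
\end{enumerate}
\end{theorem}

The explicit condition \eqref{eq:simple} comes close to this threshold.

\begin{proposition}\label{pro:bounds}
For all $\alpha\ge0$ and $T>0$,
\[
\tfrac{\sqrt3}{2}\sqrt{\alpha^2+\omega^2}\le L_*(\alpha,T)<\sqrt{\alpha^2+\omega^2}.
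\]
Moreover, $L_*(0,T)=\tau_*/T$ with $5.44<\tau_*<5.70$, and $L_*(\alpha,T)\le\frac{15}{16}\alpha$ whenever $\alpha T$ is large enough.
\end{proposition}

\begin{proof}
If $Z(a)=0$, the solution $\zeta$ of \eqref{eq:scalar} is a nonzero element of $\cH$ with $\zeta=K(a\zeta)$. The lower bound follows from \eqref{eq:weight}.

The constant $a_0=\alpha+i\omega$ satisfies $Z(a_0)=0$, and the derivative of $Z$ at $a_0$ is
\[
\beta\longmapsto\frac1{i\omega}\int_0^T(1-e^{-i\omega t})\beta(t)\,dt.
\]
Consider $a(t)=\lambda a_0e^{is\sin\omega t}$ with $\lambda\in\C$ and $s\in\R$. At $(\lambda,s)=(1,0)$, the partial derivatives of $Z(a)$ are $a_0T/(i\omega)$ and $-a_0T/(2i\omega)$. The implicit function theorem gives zeros with $\lambda=1+s/2+\cO(s^2)$. For small $s<0$ we have $|\lambda|<1$, so $L_*<|a_0|$.

Rescaling time gives $L_*(\alpha,T)=L_*(\alpha T,1)/T$. The lower bound gives $\tau_*\ge\sqrt3\pi>5.44$. On $[-1,1]$, take $\varphi(t)=|t|+iyt$. Then
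\[
\int_{-1}^1e^{\varphi(t)}dt=2\,\frac{e(\cos y+y\sin y)-1}{1+y^2}.
\]
This is positive at $y=0$. It is negative at $y=8/3$, where $\cos y+y\sin y<0.34<1/e$. Hence $\tau_*\le2\sqrt{73}/3<5.70$.

The last assertion follows from the example in Section~\ref{ss:contr}, Theorem~\ref{thm:below}(i), and rescaling.
\end{proof}

\subsection{Reachability via the exact synthesis}

Let $\mathcal R_c(T,x^0)=E(\im B)$ be the set of states reachable with constant inputs. In \cite[Section~III-D]{TCC}, this set is approximated by an affine space when $T$ is small and $B$ actuates $k$ nodes. Its structure and dimension for general $B$ are left open there.

\begin{corollary}\label{cor:reach}
Under the hypotheses of Theorem~\ref{thm:explicit} or Theorem~\ref{thm:below}, and for every $B$,
\[
\mathcal R_c(T,x^0)=\{x^1:\ (\idty-BB^\dagger)E^{-1}(x^1)=0\}.
\]
This set is closed and bi-Lipschitz homeomorphic to $\R^{\rank B}$. If $g$ is $C^r$ with $r\ge1$, it is an embedded $C^r$ submanifold. For each reachable target, $B^\dagger v_n$ converges to the steering input of least norm.
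\end{corollary}

\begin{proof}
The map $E$ is a bi-Lipschitz bijection, and the steering inputs are the solutions of $Bu=v_*$. If $g$ is $C^r$, then so is $E$. Its differential is bounded below, so $E$ is a $C^r$ diffeomorphism.
\end{proof}

\begin{remark}
For arbitrary $L$ and $T$, choose $0<\tau\le T$ with $L\tau<\sqrt3\pi$. Apply no input until time $T-\tau$, and then use Theorem~\ref{thm:explicit} from the state $\phi_{T-\tau}(x^0)$. This gives an exact form of the step-function synthesis of \cite[Theorem~III.13]{TCC}.
\end{remark}

\section{Comments on the main results of Section~\ref{s:main}}\label{s:comments}

Estimate \eqref{eq:err} improves on \eqref{eq:old} already for $n=0$. Fix $\Delta=x^1-x^0$ and let $N$ be $C^2$. The right side of \eqref{eq:old} is $\Delta/T-N(x^0)-\frac12DN(x^0)\Delta+\cO(T)$, and the resulting trajectory is $x^0+t\Delta/T+\cO(T)$. Its endpoint error is therefore
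\[
T\Big(\int_0^1N(x^0+s\Delta)\,ds-N(x^0)-\tfrac12DN(x^0)\Delta\Big)+\cO(T^2).
\]
So the second-order estimate in \cite{TCC} should be read for targets that approach the free endpoint as $T\to0$. Estimate \eqref{eq:err} needs no such restriction. It also covers ReLU activations, which \cite{TCC} excludes.

Spectral conditions on the Jacobian do not detect the threshold. By Proposition~\ref{pro:bounds}, Theorem~\ref{thm:above} applies when $\frac{15}{16}\alpha<L<\alpha$ and $\alpha T$ is large. The systems are then contracting and satisfy the spectral hypothesis of \cite{TCC} at every point.

Several ingredients come from earlier work. The two sums of squares in Appendix~\ref{a:weight} are Schr\"odinger's factorization of the Kepler problem on the sphere; see \cite{IH}. We combine it with a multiplicity argument that removes the unknown input. Optimal uniqueness intervals for Lipschitz boundary value problems are classically found through extremal linear equations; see \cite{henderson} for scalar equations of higher order. The exponential query complexity of Brouwer fixed points is due to Hirsch, Papadimitriou, and Vavasis \cite{HPV}, and to Rubinstein \cite{rub} for constant Euclidean accuracy. The new step in Theorem~\ref{thm:above} is to encode any such fixed-point problem in a steering problem whose gain is arbitrarily close to $L_*$, with constants independent of the dimension.

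\section{Examples}\label{s:ex}

The couplings in Theorem~\ref{thm:above} are not of Hopfield form. We now show that Theorem~\ref{thm:explicit} is nearly optimal for Hopfield networks as well.

\begin{lemma}\label{lem:real}
Let $W_0$ be a real $2\times2$ matrix, and let $\delta:[0,T]\to[-1,1]$ be piecewise constant. Let $\Psi$ be the linear map $v\mapsto z(T)$ defined by
\[
\dot z=-\alpha z+W_0\diag(1,\delta(t))z+v,\qquad z(0)=0.
\]
Suppose that $\det\Psi<0$, and let $\varepsilon>0$. Then there is a four-node Hopfield network with $D=\alpha\idty$, regular activations, and $\|W\|\le\|W_0\|+\varepsilon$, whose endpoint map from $x^0=0$ is not injective.
\end{lemma}

\begin{proof}
The map $\Psi$ depends continuously on $\delta\in L^1$, so we may take $\delta\in C_c^\infty(\R;[-1,1])$. Let $f_2(t)=\int_0^t\delta$, and choose a regular $1$-Lipschitz $f_1$ with $f_1(t)=t$ on $[0,T]$. Choose $\psi\in C_c^\infty(\R;\R^2)$ such that, on $[0,T]$,
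\[
\psi(\sigma_\alpha(t))=\alpha t\,(1,1)^\top-W_0(f_1(t),f_2(t))^\top.
\]
For $j=1,2$, put $f_{j+2}(s)=\varepsilon^{-1}\psi_j(s/M)$. These functions are $1$-Lipschitz when $M$ is large. Set
\[
W=\begin{bmatrix}W_0&\varepsilon\idty\\0&0\end{bmatrix}.
\]
The input $v=(1,1,M,M)$ produces the trajectory $(t,t,M\sigma_\alpha(t),M\sigma_\alpha(t))$. The differential of $E$ at $v$ is block triangular with diagonal blocks $\Psi$ and $\sigma_\alpha(T)\idty$, so its determinant is negative. On the other hand, $E-\sigma_\alpha(T)\idty$ is bounded, so $E$ has Brouwer degree $+1$. Hence $E(v)$ has a second preimage.
\end{proof}

\subsection{Loss of uniqueness before resonance}

Take $\alpha=0$ and $W_0=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. Shift time to $[-h,h]$, where $h=T/2>\pi/2$. Let $\delta=1$ for $|t|\le\pi/2$ and $\delta=-1$ elsewhere. Let $c$ and $s$ be the even and odd solutions of $\ddot y+\delta y=0$ with $c(0)=\dot s(0)=1$. The fundamental matrix $X=\left[\begin{smallmatrix}\dot s&\dot c\\s&c\end{smallmatrix}\right]$ has determinant one, and $\Psi=X(h)\int_{-h}^hX^{-1}dt$. By parity the integral is diagonal, which gives
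\[
\det\Psi=4s(h)\int_0^hc\,dt=4\kappa(2-\kappa),\quad\kappa=\cosh(h-\tfrac\pi2).
\]
This is negative for $T>\pi+2\log(2+\sqrt3)=5.775\ldots$, and it stays negative for small $\alpha>0$. Since $5.776/(2\pi)<0.92$, Lemma~\ref{lem:real} gives Hopfield networks with $\|\Omega^{-1}W\|<0.92$ whose endpoint map is not injective. The best constant in the condition $\|\Omega^{-1}W\|<\sqrt3/2$ thus lies between $0.866$ and $0.92$.

\subsection{Loss of uniqueness in a contracting network}\label{ss:contr}

Take $\alpha=1$, and let $W_0$ be multiplication by $(12+9i)/16$ on $\C$. Then $\|W_0\|=15/16$. Let $\delta=-1$ for a time $t_1$, and then $\delta=1$ for a time $t_2$.

During the first phase, the coupling is $15/16$ times a reflection. In a rotated basis, the map $v\mapsto z(t_1)$ is $\diag(p_1,p_2)$, with $p_1=16(1-e^{-t_1/16})$ and $0<p_2<1$. During the second phase, $\dot z=\mu z+v$ with $\mu=(-4+9i)/16$. Therefore
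\[
\Psi=e^{\mu t_2}\Big[\diag(p_1,p_2)-\frac{e^{-\mu t_2}-1}{\mu}\Big].
\]
For $p\in[1,15]$, let $\beta_p=\arg(1+\mu p)\in(0,\pi)$ and $t_2=\frac{16}{9}(2\pi-\beta_p)$. Then $e^{-\mu t_2}=1+\mu p$ holds exactly when
\[
|1+\mu p|=\exp\big(\tfrac49(2\pi-\beta_p)\big).
\]
At $p=1$ the left side is $15/16$, which is smaller than the right side. At $p=15$ it exceeds $135/16>e^{2\pi/3}$, while $\beta_p>\pi/2$, so it is larger. Equality thus holds for some $p\in(1,15)$. With this choice,
\[
\det\Psi=|e^{\mu t_2}|^2(p_1-p)(p_2-p)<0
\]
for all large $t_1$. So for every large $T$ and every $\varepsilon>0$, uniqueness fails for some Hopfield network with $D=\idty$ and $\|W\|\le15/16+\varepsilon$.

\section{Concluding remarks and perspectives}\label{s:concl}

For uniform decay and general Lipschitz coupling, a single number $L_*(\alpha,T)$ governs the uniqueness of the steering input, the convergence of \eqref{eq:iter}, and the query cost of synthesis. Several questions remain. We have bounds for $L_*$ but no closed form, and we do not treat the case $L=L_*$. For unequal decay rates, we prove a sufficient condition only. For Hopfield networks, we locate the uniqueness constant to within seven percent. Its exact value is open, as is the computational complexity of synthesis beyond it when $W$ is given explicitly.

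\appendices

\section{Proof of Theorem~\ref{thm:weight}}\label{a:weight}

\begin{proof}
We begin with \eqref{eq:hardy}. Take the scalar product of \eqref{eq:green} with $\dot z$ and integrate. The terms containing $D$ and $c$ vanish, so $\|\dot z\|_2\le\|w\|_2$. On $(0,T/2)$ we have $\sin(\pi t/T)\ge2t/T$, and Hardy's inequality gives $\int|z|^2t^{-2}\le4\int|\dot z|^2$ there. The other half of the interval is symmetric. Hence $\|z\|_*\le T\|\dot z\|_2$.

The operator $K$ acts coordinatewise, so it suffices to prove \eqref{eq:weight} for complex scalar functions and a single rate $\alpha$. By rescaling time, we may take $T=\pi$. The claim is then
\begin{equation}\label{eq:claim}
\|w\|_*^2\ge\tfrac34(\alpha^2+4)\|Kw\|_*^2.
\end{equation}

\emph{Step 1: removing the input.} Let $e_j(t)=e^{2ijt}-1$ for integers $j\ne0$. By \eqref{eq:green}, $Ke_j=e_j/(\alpha+2ij)$. Let $\cP_n^\pm$ be the span of $e_{\pm1},\dots,e_{\pm n}$. For $j>0$,
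\[
e_j(t)/\sin t=2i\big(e^{it}+e^{3it}+\dots+e^{(2j-1)it}\big),
\]
and $e_{-j}=\overline{e_j}$. The functions $e^{imt}$ with $m$ odd form an orthogonal basis of $L^2(0,\pi)$. Hence $\cP_n^+$ and $\cP_n^-$ are orthogonal in $\cH$, and the union of the spaces $\cP_n=\cP_n^+\oplus\cP_n^-$ is dense in $\cH$.

Both summands are invariant under $K$. Complex conjugation exchanges them, is isometric, and commutes with $K$. The norm of $K$ on $\cP_n$ is therefore attained at some $w_+\in\cP_n^+$ and at every nonzero linear combination of $w_+$ and $\overline{w_+}$. One such combination $w$ satisfies the linear condition $\cI w=0$. To prove \eqref{eq:claim} on $\cP_n$, it is enough to treat this $w$.

\emph{Step 2: factorization.} Let $z=Kw$, so that $\dot z+\alpha z=w$. Both $z$ and $w$ vanish at $0$ and $\pi$, and hence so does $\dot z$. Thus $\eta=z/\sin t$ is smooth and vanishes at $0$ and $\pi$. Also, $w/\sin t=\dot\eta+(\alpha+\cot t)\eta$. Put
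\[
J=\int_0^\pi\Big[|\dot\eta|^2+\Big(2\alpha\cot t+\frac{2}{\sin^2t}\Big)|\eta|^2\Big]dt.
\]
Expand the squares below and integrate the cross terms by parts. The boundary terms vanish, and we obtain
\begin{align*}
\int_0^\pi|\dot\eta+(\alpha+\cot t)\eta|^2&=J+(\alpha^2-1)\int_0^\pi|\eta|^2,\\
\int_0^\pi|\dot\eta-(\tfrac\alpha2+2\cot t)\eta|^2&=J+(\tfrac{\alpha^2}{4}-4)\int_0^\pi|\eta|^2.
\end{align*}
The second line is nonnegative. Subtracting it from the first proves \eqref{eq:claim} on $\cP_n$.

Finally, $w_n\to w$ in $\cH$ implies $Kw_n\to Kw$ uniformly. Density and Fatou's lemma extend \eqref{eq:claim} to $\cH$.
\end{proof}

\section{Proofs of the threshold results from Section~\ref{s:main}}\label{a:thr}

In this appendix, $D=\alpha\idty$ and $\sigma=\sigma_\alpha$. No constant depends on the dimension.

\subsection{Proof of Theorem~\ref{thm:below}}

\begin{lemma}\label{lem:apriori}
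Let $0\le L'<L_*$. There is $C=C(\alpha,T,L')$ with the following property in every dimension $m$. Let $z:[0,T]\to\R^m$ be absolutely continuous with $z(0)=0$. If
\[
|\dot z+\alpha z-v|\le L'|z|+b\quad\text{a.e.}
\]
for some $v\in\R^m$ and $b\ge0$, then $|v|+\|z\|_\infty\le C(b+|z(T)|)$.
\end{lemma}

\begin{proof}
Gronwall's lemma gives $\|z\|_\infty\le Te^{L'T}(|v|+b)$, so it suffices to bound $|v|$. Suppose that no bound exists. By homogeneity, there are triples $(z_n,v_n,b_n)$, in possibly different dimensions, with $|v_n|=1$ and $b_n+|z_n(T)|\to0$.

Let $z_n^\perp$ be the component of $z_n$ orthogonal to $v_n$, and set
\[
\zeta_n=\langle z_n,v_n\rangle+i\,|z_n^\perp|\in\C.
\]
Then $|\zeta_n|=|z_n|$. The inequality $\big|\frac{d}{dt}|y|\big|\le|\dot y|$, applied to $y=e^{\alpha t}z_n^\perp$, gives
\[
|\dot\zeta_n+\alpha\zeta_n-1|\le L'|\zeta_n|+b_n\quad\text{a.e.}
\]
The $\zeta_n$ are thus uniformly Lipschitz. Along a subsequence they converge uniformly to some $\zeta$, and their derivatives converge weakly in $L^2$. Closed convex sets are weakly closed, so $|\dot\zeta+\alpha\zeta-1|\le L'|\zeta|$ a.e. Hence $\zeta$ solves \eqref{eq:scalar} for some measurable $a$ with $\|a\|_\infty\le L'$. But $Z(a)=\zeta(T)=0$, which contradicts $L'<L_*$.
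\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:below}]
(i) Let $x,x'$ be the trajectories from $x^0$ driven by $v,v'$. Lemma~\ref{lem:apriori} gives
\begin{equation}\label{eq:stab}
|v-v'|+\|x-x'\|_\infty\le C|E(v)-E(v')|.
\end{equation}
So $E$ is injective and has closed range. Its range is open by invariance of domain, and hence equals $\R^d$.

(ii) Let $(x,v_*)$ be the steering pair and $\Delta=|x^1-x^0|$. The input $-N(x^0)$ keeps the state at $x^0$, so \eqref{eq:stab} gives
\begin{equation}\label{eq:size}
|v_*+N(x^0)|+\|x-x^0\|_\infty\le C\Delta.
\end{equation}
We analyze a perturbed form of \eqref{eq:iter}, in which $g(y_n)$ is replaced by a function $\gamma_n$ with $\|\gamma_n-g(y_n)\|_\infty\le b$. The errors $e_n=y_n-x$ vanish at $0$ and $T$, and $\|e_0\|_\infty\le C\Delta$. For $n\ge1$,
\[
|\dot e_n+\alpha e_n-(v_{n-1}-v_*)|\le L|e_{n-1}|+b.
\]
Fix $m\ge1$, and stack the errors in $\R^{md}$:
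\[
\mathbf z=(\theta^{m-n}e_n)_{n=1}^m,\qquad
\mathbf v=(\theta^{m-n}(v_{n-1}-v_*))_{n=1}^m.
\]
By the triangle inequality,
\[
|\dot{\mathbf z}+\alpha\mathbf z-\mathbf v|\le\frac L\theta|\mathbf z|+L\theta^{m-1}\|e_0\|_\infty+\frac{b}{\sqrt{1-\theta^2}}.
\]
Apply Lemma~\ref{lem:apriori} with $L'=L/\theta$. Its constant does not depend on $m$, and the last block gives
\begin{equation}\label{eq:robust}
\|e_m\|_\infty+|v_{m-1}-v_*|\le C(\theta^m\Delta+b).
\end{equation}
Taking $b=0$ and using $\Lip(E)\le Te^{LT}$ proves (ii).

(iii) Let $b=\varepsilon'\Delta$ with $0<\varepsilon'\le1/2$. We have
\[
\dot y_{n+1}=-\alpha(y_{n+1}-x^0)+(\gamma_n-g(x^0))+(v_n+N(x^0)).
\]
By \eqref{eq:size} and \eqref{eq:robust}, there is $C'$ such that $\Lip(y_{n+1})\le C'\Delta$ whenever $\gamma_0,\dots,\gamma_n$ meet the tolerance $b$. We enlarge $C'$ so that $\Lip(y_0)\le C'\Delta$ too.

Let $\gamma_n$ be the step function that samples $g(y_n)$ on a uniform grid with $\lfloor LC'T/\varepsilon'\rfloor+1$ cells. By induction, every $\gamma_n$ meets the tolerance. The operators $K$ and $\cI$ are explicit on step functions. After $\cO(\log(1/\varepsilon'))$ iterations, \eqref{eq:robust} bounds the endpoint error by $C\varepsilon'\Delta$. Take $\varepsilon'$ to be a small multiple of $\varepsilon$.
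\end{proof}

\subsection{Encoding a fixed-point problem}\label{ss:embed}

Let $L>L_*$. We first find a function $a$ with
\begin{equation}\label{eq:a}
a\in C_c^\infty((0,T);\C),\qquad\|a\|_\infty<L,\qquad Z(a)=0.
\end{equation}
Start from $\hat a\in L^\infty$ with the last two properties. Approximate it in $L^1$ by functions $a_j\in C_c^\infty$ with $\|a_j\|_\infty\le\|\hat a\|_\infty$. The entire functions $\lambda\mapsto Z(\lambda a_j)$ converge locally uniformly to $\lambda\mapsto Z(\lambda\hat a)$, which vanishes at $1$ but not at $0$. By Hurwitz's theorem, they have zeros $\lambda_j\to1$. Take $a=\lambda_ja_j$ with $j$ large.

Let $\zeta$ solve \eqref{eq:scalar} for this $a$, so that $\zeta(T)=0$. Let $\vartheta:\R\to[0,T]$ be the inverse of $\sigma$ on $[0,\sigma(T)]$, extended by constants. It is Lipschitz, and it is smooth on $(0,\sigma(T))$.

Call a self-map $F$ of a Euclidean space \emph{$\ell$-admissible} if it is $C^\infty$ and $\ell$-Lipschitz, satisfies $|F|\le1$, and is constant on $\{|p|\ge2\}$.

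\begin{lemma}\label{lem:embed}
There are $M,c_0>0$, depending only on $\alpha,T,L,\ell$, with the following property. For every $n$ and every $\ell$-admissible $F$ on $\C^n$, there is a regular $L$-Lipschitz coupling $g_F$ on $\R\times\C^n$ such that, with $x^0=0$ and $x^1=(M\sigma(T),0)$,
\begin{equation}\label{eq:embed}
|E(u_0,p)-x^1|\ge c_0|p-F(p)|
\end{equation}
for all $(u_0,p)\in\R\times\C^n$. Each query to $g_F$ can be answered with at most one query to $F$.
\end{lemma}

\begin{proof}
Put $G(p)=p-F(p)$. Choose $b\in C_c^\infty((0,T);\C)$, supported where $\zeta\ne0$, such that
\begin{equation}\label{eq:b}
\int_0^Te^{\int_t^T(a-\alpha)}\,b(t)\zeta(t)\,dt=1.
\end{equation}
Let $\tilde a=a+\eta b$, with $\eta>0$ to be chosen. For a complex cutoff $\chi$ with $|\chi|\le1$, define
\[
h(t,Y)=\chi(|Y|)\,\tilde a(t)Y-\eta b(t)\zeta(t)F\big(Y/\zeta(t)\big).
\]
The last term is taken to be zero off the support of $b$. We first study the time-dependent equation
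\begin{equation}\label{eq:Y}
\dot Y=-\alpha Y+h(t,Y)+p,\qquad Y(0)=0.
\end{equation}

\emph{Step 1: the case $\chi=1$.} The deviation $e=Y-\zeta p$ satisfies
\[
\dot e=(a-\alpha)e+\eta b\zeta\,G(p+e/\zeta),\qquad e(0)=0.
\]
The last term differs from $\eta b\zeta G(p)$ by at most $\eta(1+\ell)\|b\|_\infty|e|$. For $\eta\le1$, Gronwall's lemma gives $\|e\|_\infty\le C\eta|G(p)|$. Since $Y(T)=e(T)$, variation of constants and \eqref{eq:b} give $|Y(T)-\eta G(p)|\le C\eta^2|G(p)|$. Fix $\eta$ so small that
\begin{equation}\label{eq:inner}
|Y(T)|\ge\tfrac\eta2|G(p)|
\end{equation}
and $\|a\|_\infty+\eta(1+\ell)\|b\|_\infty<L$. Taking $F=0$ in \eqref{eq:inner} shows that $Z(\tilde a)\ne0$.

\emph{Step 2: a cutoff that creates no new solutions.} The entire function $\lambda\mapsto Z(\lambda\tilde a)$ has finitely many zeros in the closed unit disc, and none at $0$ or $1$. Choose a smooth path $\lambda(s)$ in that disc which avoids them, with $\lambda=1$ for $s\le0$ and $\lambda=0$ for $s\ge1$. Let $m_0=\min_s|Z(\lambda(s)\tilde a)|>0$, and set
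\[
\chi(\rho)=\lambda\big(\beta\log(\rho/R)\big),\qquad\chi(0)=1,
\]
with $\beta,R>0$ to be chosen. The constants $C,C_1,C_2$ below do not depend on $\beta$ or $R$. The map $Y\mapsto\chi(|Y|)Y$ is smooth, bounded by $Re^{1/\beta}$, and $(1+C\beta)$-Lipschitz. The solution of \eqref{eq:Y} satisfies $\|Y\|_\infty\le C_1(|p|+1)$.

Let $|p|\ge1$. Since $s|\log s|$ is bounded on $(0,2C_1]$,
\[
\big|\chi(|Y|)-\chi(|p|)\big|\,|Y|\le C\beta|Y|\Big|\log\frac{|Y|}{|p|}\Big|\le C\beta|p|.
\]
Compare \eqref{eq:Y} with the linear equation whose gain is $\chi(|p|)\tilde a$. Using $|F|\le1$, we get
\[
\big|Y(T)-Z\big(\chi(|p|)\tilde a\big)p\big|\le C_2(\beta|p|+1).
\]
Fix $\beta\le m_0/(4C_2)$, small enough that $h(t,\cdot)$ is $L_1$-Lipschitz for some $L_1<L$. Let $\rho_0=\max(1,4C_2/m_0)$ and $R=C_1(\rho_0+1)$.

If $|p|\ge\rho_0$, then $|Y(T)|\ge m_0|p|/2\ge m_0|G(p)|/4$. If $|p|\le\rho_0$, then $\chi(|Y|)=1$ along the trajectory, and \eqref{eq:inner} applies. Hence, for all $p$,
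\begin{equation}\label{eq:allp}
|Y(T)|\ge\min(\eta/2,m_0/4)\,|G(p)|.
\end{equation}

\emph{Step 3: replacing time by a state.} The derivative $\partial_th$ is bounded uniformly in $Y$, $n$, and $F$. For the term containing $F$, this holds because the differential of $F$ vanishes at $Y/\zeta$ unless $|Y/\zeta|\le2$. Define
\[
g_F(s,Y)=\big(0,\,h(\vartheta(s/M),Y)\big).
\]
This map is regular, since $h$ vanishes for $t$ near $0$ and $T$ and does not depend on $Y$ for large $|Y|$. Its Lipschitz constant is at most $L_1+\cO(1/M)$, which is less than $L$ for large $M$. Its value and derivatives at $(s,Y)$ involve $F$ only at the point $Y/\zeta(\vartheta(s/M))$, if at all.

Under the input $(M,p)$, we have $s(t)=M\sigma(t)$, so $Y$ solves \eqref{eq:Y} and $|E(M,p)-x^1|=|Y(T)|$. For a general input, the first coordinate gives $\sigma(T)|u_0-M|\le|E(u_0,p)-x^1|$. Since $\Lip(E)\le Te^{LT}$, it follows that
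\[
|E(M,p)-x^1|\le\big(1+Te^{LT}/\sigma(T)\big)|E(u_0,p)-x^1|.
\]
Together with \eqref{eq:allp}, this proves \eqref{eq:embed}.
\end{proof}

\subsection{Hard fixed-point problems}

The next lemma is a smooth form of the lower bounds in \cite{HPV,rub}. We include a proof because we allow derivative queries. The map follows a hidden path, as in those works and in \cite{LS}. The path is revealed gradually by an argument like that of \cite{WS}.

\begin{lemma}\label{lem:brouwer}
Let $r=1/100$. There is an absolute constant $\ell$ such that, for all large $m$, some finitely supported random $\ell$-admissible map $F$ on $\R^m$ has the following property. Any deterministic algorithm that makes at most $Q=\lfloor e^{mr^2/8}\rfloor$ queries to $F$ outputs a point $p$ with $|p-F(p)|\ge r/2$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
\emph{Step 1: the path.} Let $J=3Q+3$ and $\epsilon_m=e^{-mr^2/2}$. Draw $\xi_0,\dots,\xi_J$ in turn from $\{\pm m^{-1/2}\}^m$, each uniformly subject to $|\langle\xi_i,\xi_j\rangle|\le r$ for all $i<j$. By Hoeffding's inequality, this excludes a fraction at most $2J\epsilon_m\le1/2$ of the candidates when $m$ is large. So if a point $p$ with $|p|\le2$ is determined by $\xi_0,\dots,\xi_{j-1}$, then
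\begin{equation}\label{eq:hoef}
\mathbb P\big(\langle p,\xi_j\rangle>\tfrac14\big)\le2e^{-m/128}\le2\epsilon_m.
\end{equation}
Let $\gamma:\R\to\R^m$ interpolate the values $\gamma(j)=\xi_j$ linearly and be constant on each side of $[0,J]$. Let $\Gamma$ be its image, and put $\rho(p)=\operatorname{dist}(p,\Gamma)$.

\emph{Step 2: the map.} Suppose that $p$ is at distance less than $4r$ from a segment $[\xi_i,\xi_{i+1}]$. Then
\begin{equation}\label{eq:tube}
\max_{j\in\{i,i+1\}}\langle p,\xi_j\rangle>\tfrac25,\qquad
\max_{j\notin\{i,i+1\}}\langle p,\xi_j\rangle<5r.
\end{equation}
Put $c_j=(\langle p,\xi_j\rangle-\frac14)^+$ and
\[
\tau(p)=\frac{\sum_jjc_j}{\sum_jc_j}=i+\frac{c_{i+1}}{c_i+c_{i+1}}\in[i,i+1].
\]
The denominator exceeds $3/20$, so $\tau$ is locally $7$-Lipschitz on $\{\rho<4r\}$.

Let $\mu=1$ on $[0,2r]$ and $\mu=0$ on $[3r,\infty)$. Let $\nu=2$ on $[0,r]$ and $\nu=-2$ on $[2r,\infty)$. Interpolate both linearly, and define
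\[
F_0(p)=(1-\mu(\rho))\,\xi_0+\mu(\rho)\,\gamma\big(\tau(p)+\nu(\rho)\big),
\]
where $\rho=\rho(p)$, and $F_0=\xi_0$ when $\rho\ge3r$. Then $|F_0|\le1$. The map $F_0$ is locally, and hence globally, $\ell$-Lipschitz for an absolute constant $\ell\ge1$.

We claim that
\begin{equation}\label{eq:disp}
|p-F_0(p)|\ge r\quad\text{if}\quad\max_{j\ge J-2}\langle p,\xi_j\rangle\le\tfrac25.
\end{equation}
This is clear when $\rho\ge r$ and $F_0(p)\in\Gamma$. That covers $r\le\rho\le2r$, as well as $\rho\ge3r$, and $2r<\rho<3r$ with $i\le1$. Two cases remain. One is $2r<\rho<3r$ with $i\ge2$. The other is $\rho<r$, where the hypothesis of \eqref{eq:disp} forces $i\le J-3$. In both, $F_0(p)$ is a convex combination of vectors $\xi_j$ with $j\notin\{i,i+1\}$. Then \eqref{eq:tube} gives $|p-F_0(p)|\ge\frac25-r$, which proves the claim.

Let $F$ be the convolution of $F_0$ with a smooth probability density supported in the ball of radius $r/(2\ell)$. Then $F$ is $\ell$-admissible and $|F-F_0|\le r/2$.

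\emph{Step 3: the queries.} Let $F^{(k)}$ be the map built in the same way from $\xi_0,\dots,\xi_k$ alone. Suppose that $k+3\le J$ and $\langle p,\xi_j\rangle\le\frac14$ for all $j>k$. By \eqref{eq:tube}, the ball of radius $2r$ about $p$ can come within $4r$ only of segments with $i\le k$. On that ball, $F_0$ involves only $\xi_0,\dots,\xi_{k+3}$. Hence $F=F^{(k+3)}$ near $p$. The same holds if $|p|>2$.

We may assume that the algorithm makes exactly $Q$ queries $p_1,\dots,p_Q$, and we call its output $p_{Q+1}$. Consider a simulated run in which the $t$th query is answered by $F^{(3t)}$. The algorithm may act arbitrarily on inconsistent answers. In this run, $p_t$ depends only on $\xi_0,\dots,\xi_{3(t-1)}$. By \eqref{eq:hoef}, with probability at least $1-2(Q+1)J\epsilon_m$,
\[
\langle p_t,\xi_j\rangle\le\tfrac14\quad\text{whenever }|p_t|\le2\text{ and }j>3(t-1).
\]
This probability exceeds $1/2$ for large $m$.

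On this event, induction on $t$ shows that the simulated run is the true run. If $|p_{Q+1}|\le2$, then \eqref{eq:disp} applies because $J-2>3Q$, and the displacement under $F$ is at least $r/2$. If $|p_{Q+1}|>2$, the displacement exceeds $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:above}}

\begin{proof}
(i) Let $a$ satisfy \eqref{eq:a}. Let $P:\C\to\C$ be regular, $1$-Lipschitz, and equal to the identity near $0$. On $\R\times\C$, set
\[
g(s,Y)=\big(0,\,a(\vartheta(s/M))P(Y)\big).
\]
This map is regular, and it is $L$-Lipschitz for large $M$. For every small $p\in\C$, the input $(M,p)$ produces the trajectory $(M\sigma(t),\zeta(t)p)$, which ends at $(M\sigma(T),0)$. For $d>3$, add uncoupled coordinates.

(ii) Let $n=\lfloor(d-1)/2\rfloor$. Take the maps $F$ of Lemma~\ref{lem:brouwer} with $m=2n$ and the couplings $g_F$ of Lemma~\ref{lem:embed}. If $d$ is even, add one uncoupled coordinate. Each $g_F$ is bounded, so $E-\sigma(T)\idty$ is bounded, and $E$ is onto by Brouwer's theorem.

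Choose $c=r^2/16$, so that $e^{cd}\le Q$ for large $d$. Fix the random choices of a synthesis algorithm that makes at most $e^{cd}$ queries. Its queries can be answered through queries to $F$. By Lemma~\ref{lem:brouwer} and \eqref{eq:embed}, with probability at least $1/2$ over $F$, its output $u$ satisfies
\[
|E(u)-x^1|\ge\frac{c_0r}{2}=\varepsilon_0|x^1-x^0|,\qquad
\varepsilon_0=\frac{c_0r}{2M\sigma(T)}.
\]
Averaging over the random choices of the algorithm, we find one member of the family on which this happens with probability at least $1/2$.
\end{proof}

\end{document}
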